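\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Capacity Determines the Black-Box Complexity of Minimizing Gaussian RBF Prediction Functions over Any Convex Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the problem of globally minimizing the prediction function of a Support Vector Regression (SVR) model with the Gaussian radial basis function (RBF) kernel from function values alone, we identify a single scalar that governs the required number of evaluations on every convex feasible region $\Omega\subset\R^d$.
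This scalar is a capacity $D$ that depends only on $\Omega$ and the kernel parameter $\gamma$, so it is known before training.
Specifically, at fixed accuracy relative to the norm of the model, order $D^{1/2}$ evaluations are necessary and order $dD^{5/2}$ suffice.
The lower bound holds for all adaptive randomized algorithms with exact real arithmetic.
We further evaluate the rate of exponential growth for balls of radius $R$ in high dimension.
For the $\ell_1$ ball the rate is exactly $9^{\gamma R^2/3}$, and for the Euclidean ball it lies between $2.08^{\gamma R^2}$ and $2.09^{\gamma R^2}$.
The upper bounds hold for the whole unit ball of the Gaussian reproducing kernel Hilbert space.
They rest on a mutation and selection procedure whose success probability is controlled by the generalized Wehrl inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}
When an objective is available only through simulation or experiment, it is often replaced by a regression model, which is then optimized.
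SVR with the kernel $\exp(-\gamma|x-y|^2)$, called RBF-SVR below, is a standard choice~\cite{Smola}.
A designer would like to know, before training, how difficult the resulting optimization problem can be.

Kakimoto, Omae and Takahashi~\cite{KOT} studied this question for the difference of convex functions algorithm (DCA).
They derived closed-form curvature bounds and gave experimental evidence that one scalar, $C_\alpha\rho$, tracks the number of iterations needed to reach a critical point.
Their motivation was that the methods in common use, such as genetic algorithms, see only the values of the predictor and come without guarantees.
This leaves open what such black-box methods can achieve, and whether the difficulty of reaching the \emph{global} minimum is also described by one scalar.
The same question applies to the expensive objective itself, whenever it lies in the function space of the kernel.

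In this paper, we show that such a scalar exists. It is the capacity
\begin{equation}\label{eq:D}
 D=D(\Omega,\gamma)=\Bigl[\min_\mu\iint e^{-\gamma|x-y|^2/2}\,d\mu(x)\,d\mu(y)\Bigr]^{-1},
\end{equation}
where $\mu$ ranges over probability measures on the feasible region $\Omega$.
Let $Q$ be the number of evaluations that the best randomized algorithm needs in the worst case, at a fixed accuracy relative to the norm of the model.

We make three contributions.
First, for every convex body and every $\gamma$, we prove that $Q+1$ is at least of order $D^{1/2}$ and at most of order $dD^{5/2}$ (Theorem~\ref{thm:general}).
Thus $Q$ is polynomial in $d$ if and only if $D$ is.
For boxes, with a separate kernel parameter in each coordinate, this gives a closed-form criterion (Corollary~\ref{cor:box}).
Second, writing $\Lambda=2\gamma R^2$, we show for the Euclidean ball of radius $R$ that
\[
 3^{\Lambda/3-o(\Lambda)}\le Q\le e^{\Lambda/e+o(\Lambda)}
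 \qquad\text{when }\Lambda\to\infty,\quad \Lambda=o(d),\quad \log d=o(\Lambda)
\]
(Theorem~\ref{thm:ball}).
The two exponents, $0.3662\ldots$ and $0.3678\ldots$, differ by less than half a percent.
Third, for the $\ell_1$ ball in high dimension we obtain the exact exponent, $Q=3^{\Lambda/3+o(\Lambda)}$ (Theorem~\ref{thm:l1}).

The difficulty in the lower bounds is that predictors are entire functions.
Exact values near one point carry information about a distant minimum, and an algorithm may amplify it by arbitrarily ill-conditioned differences.
We hide the minimum by writing it as a power of a wider function and adding random products of such functions.
For the upper bounds, direct Monte Carlo extrapolation costs about $e^{3\Lambda}$ evaluations.
We reduce this to $e^{\Lambda/e}$ by first locating the few places where the function is large.

\section{Related Work}\label{sec:related}
When the coefficients of a kernel model are available, it can be minimized locally by DCA~\cite{KOT} or globally by branch and bound~\cite{Tang}.
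When only exact values are available, the classical results concern convergence rates in fixed dimension~\cite{Bull} or deterministic algorithms.
For the latter, optimization over a symmetric convex class is essentially as hard as uniform approximation~\cite{Wasilkowski}, and Xu et al.~\cite{Xu} gave lower bounds through metric entropy.
Krieg~\cite{Krieg} recently compared randomized and deterministic optimization over general classes of this kind.

The role of the dimension has been studied mainly for approximation.
Fasshauer, Hickernell and Wo\'zniakowski~\cite{FHW} treated Gaussian kernels with a mean-square error.
Kunsch~\cite{Kunsch} showed that randomization can remove the curse of dimensionality for uniform approximation in Hilbert spaces, using general linear functionals.
Our algorithms use function values only, and our bounds apply to every convex region at every kernel width.

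The closest lower bound that we know is due to Meyer, Swartworth and Woodruff~\cite{MSW}.
They hide a planted tensor from Kronecker-structured queries in Gaussian noise, building on the analysis of adaptive queries in~\cite{SER}.
They assume that the queries are well conditioned.
We use the same planted-signal framework and need no such assumption.
Factoring a kernel as a product has been used before for lower bounds on deterministic quadrature~\cite{HKNV}.

Several tools in our algorithms are known.
These are Bargmann's reproducing formula~\cite{Bargmann}, the median of means~\cite{NY}, backward kernels in the analysis of particle methods~\cite{DDJ}, and the tree search for large coefficients of Goldreich and Levin~\cite{GL}.
The constant $1/e$ comes from an inequality of Lieb and Solovej~\cite{LS}.
The quantity $\log D$ is itself classical, being the cutoff rate of a Gaussian channel with input set $\Omega$~\cite{Gallager}.

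\section{Preliminaries}\label{sec:prelim}
\subsection{Prediction Functions and the Black-Box Model}
As in~\cite{KOT}, we drop the bias and write an RBF-SVR predictor as
\begin{equation}\label{eq:svr}
 f(x)=\sum_{i=1}^n a_i e^{-\gamma|x-x_i|^2},\qquad \sum_{i=1}^n a_i=0,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $n$ is arbitrary.
Every such sum with distinct centers is a trained predictor.
Indeed, for tube width $\varepsilon$ and $C>\max|a_i|$, it satisfies the KKT conditions for the labels $f(x_i)+\varepsilon\operatorname{sgn}a_i$.

Let $\cH_\gamma$ be the reproducing kernel Hilbert space of the kernel on $\R^d$.
Its norm $\norm f$ is the weight norm that SVR regularizes.
This norm is translation invariant and dominates $\sup|f|$.
We use Aronszajn's product inequality~\cite{Aronszajn}:
\begin{equation}\label{eq:product}
 \norm{u_1\cdots u_m}_{\cH_\gamma}\le\prod_{l=1}^m\norm{u_l}_{\cH_{\gamma/m}}.
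\end{equation}

Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior, and fix $0<\eta\le1/10$.
An algorithm knows $\Omega$, $\gamma$ and $\eta$.
It chooses points adaptively by measurable randomized rules and receives the exact values of $f$ there.
We define $Q=Q(\Omega,\gamma,\eta)$ as the least number of evaluations with which some algorithm returns $x\in\Omega$ satisfying
\[
 f(x)\le\min_\Omega f+\eta
\]
with probability at least $2/3$, for every predictor \eqref{eq:svr} with $\norm f\le1$.
Our lower bounds allow evaluations anywhere in $\R^d$.
Our upper bounds evaluate only in $\Omega$ and hold for all $f\in\cH_\gamma$ with $\norm f\le1$.

In all proofs and auxiliary statements we rescale the input so that $\gamma=1/2$.
Then $\Lambda=R^2$, the kernel in \eqref{eq:D} is $e^{-|x-y|^2/4}$, and every $f$ with $\norm f\le1$ is $1$-Lipschitz.
Constants in $O_\eta(\cdot)$ depend only on $\eta$, and other implied constants are absolute.
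For $\Lambda\ge2$, the symbol $\cE$ denotes a factor $\exp(O_\eta(\sqrt\Lambda\log\Lambda))$ that may change from line to line.

\subsection{Homogeneous Expansion}
About any center $c$, a function $f\in\cH_{1/2}$ has the expansion~\cite{SHS}
\begin{equation}\label{eq:expansion}
 f(c+x)=e^{-|x|^2/2}\sum_{k\ge0}\frac{\psi_k(x^k)}{\sqrt{k!}},
 \qquad \sum_{k\ge0}\norm{\psi_k}^2=\norm f^2.
\end{equation}
Here $\psi_k$ is a real symmetric $k$-linear form with the Frobenius norm, and $x^k$ means that the argument $x$ is repeated $k$ times.
We extend forms multilinearly to $\CC^d$.
With the Poisson weights $\pi_s(k)=e^{-s}s^k/k!$ and a unit vector $v$, the expansion reads
\begin{equation}\label{eq:poisson}
 f(c+\sqrt s\,v)=\sum_{k\ge0}\sqrt{\pi_s(k)}\,\psi_k(v^k).
\end{equation}
If $\norm f\le1$, then by the Cauchy--Schwarz inequality, terms of total Poisson weight at most $\eta^2/4$ contribute at most $\eta/2$.

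\begin{lemma}[Access to the Forms]\label{lem:access}
Let $c\in\operatorname{int}\Omega$, $\norm f\le1$, $k=j_1+\dots+j_m$ and $z_1,\dots,z_m\in\CC^d$.
Then $\psi_k(z_1^{j_1},\dots,z_m^{j_m})$ can be computed to any prescribed positive tolerance from $(k+1)^{2m}$ values of $f$ in $\Omega$.
\end{lemma}

\begin{proof}
The $k$-th derivative of $F(x)=e^{|x|^2/2}f(c+x)$ at $0$ is $\sqrt{k!}\,\psi_k$.
The required number is therefore a known linear combination of the partial derivatives of order $k$ at $0$ of
$(s,s')\mapsto F\bigl(\sum_i s_i\operatorname{Re}z_i+s_i'\operatorname{Im}z_i\bigr)$.
Approximate them by forward differences on the grid $h\{0,\dots,k\}^{2m}$.
On compact sets the derivatives of order $k+1$ are bounded uniformly over $\norm f\le1$.
Hence a sufficiently small $h$, chosen independently of $f$, meets the tolerance and keeps all points in $\Omega$.
\end{proof}

\section{Analysis of the Black-Box Problem for RBF-SVR}\label{sec:analysis}
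We first prove a general lower bound in Section~\ref{sec:lower}.
Sections~\ref{sec:small} and~\ref{sec:large} construct algorithms that estimate $f$ on a finite subset of a ball.
We combine these results for general regions in Section~\ref{sec:general}, and evaluate the exponents for balls in Section~\ref{sec:exponents}.

\subsection{Lower Bound from Products of Wider Functions}\label{sec:lower}
\begin{proposition}[Hiding a Power among Products]\label{prop:lower}
Let $m\ge2$, and let $u$ be a random element of the unit ball of $\cH_{\gamma/m}$ with $\max_\Omega u^m\ge2/3$.
For independent copies $u^{(1)},\dots,u^{(m)}$ of $u$, suppose that
$\E\norm{u^{(1)}\cdots u^{(m)}}_{\cH_\gamma}^2\le\beta$.
Then $Q\ge\beta^{-1/m}/600-1$.
\end{proposition}

\begin{proof}
Finite Gaussian sums are dense in the separable space $\cH_{\gamma/m}$.
By \eqref{eq:product}, after an arbitrarily small increase of $\beta$ we may therefore assume that $u$ takes finitely many values $u_1,\dots,u_M$, with probabilities $\mu_i>0$.
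We may also assume that each $u_i$ is a finite Gaussian sum of norm at most $1$ with $\max_\Omega u_i^m\ge1/2$.

Put $a(x)=(\sqrt{\mu_i}\,u_i(x))_{i\le M}$.
Let $\xi\in(\R^M)^{\otimes m}$ be standard Gaussian, let $I\sim\mu$ be independent of $\xi$, and define
\[
 f_0(x)=\sigma\langle\xi,a(x)^{\otimes m}\rangle,\qquad
 f_1=f_0-0.4\,u_I^m,\qquad \sigma^2=\frac{0.04^2}{20\beta}.
\]
Both functions lie in a fixed finite-dimensional space of finite Gaussian sums with parameter $\gamma$.
Since $\E\norm{f_0}^2\le\sigma^2\beta$, we have $\norm{f_0}\le0.04$ with probability at least $19/20$.
On that event,
\[
 f_0\ge-0.04,\qquad \norm{f_1}\le0.44,\qquad \min_\Omega f_1\le-0.16.
\]

We first turn a minimization algorithm into a test.
Choose a vector $b$ so long that $|f(x+b)|\le0.01\norm f$ for all $x\in\Omega$ and all $f$ in the finite-dimensional space.
Given $f\in\{f_0,f_1\}$, run the algorithm on $f(\cdot)-f(\cdot+b)$, which has the form \eqref{eq:svr}, and then evaluate $f$ at its output.
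This takes $N=2Q+1$ evaluations of $f$.
Let $S$ be the event that the last value is below $-0.04$.
On the event above, the input built from $f_1$ has norm at most $0.88$, and a successful run ends with a value at most $-0.16+0.1+0.01=-0.05$.
Writing $P_0$ and $P_1$ for the two laws, we obtain
\begin{equation}\label{eq:test}
 P_1(S)\ge\tfrac23\cdot\tfrac{19}{20},\qquad P_0(S)\le\tfrac1{20}.
\end{equation}

We next bound the power of any such test.
Passing from $f_0$ to $f_1$ shifts $\xi$ by
$h=-(0.4/\sigma)(e_I/\sqrt{\mu_I})^{\otimes m}$.
Let $x_1,\dots,x_N$ be the evaluation points, and let $\Pi$ be the orthogonal projection onto the span of the vectors $a(x_t)$.
Orthonormalize the tensors $a(x_t)^{\otimes m}$ in the order of evaluation, and let $h_t$ be the coordinate of $h$ along the $t$-th resulting vector.
A linearly dependent query gives no information, and we put $h_t=0$ for it.
All these tensors lie in the range of $\Pi^{\otimes m}$, so
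\[
 \sum_t h_t^2\le|\Pi^{\otimes m}h|^2=2000\,\beta\Bigl(\frac{|\Pi e_I|^2}{\mu_I}\Bigr)^m .
\]
Under $P_0$, the index $I$ is independent of $\Pi$.
Hence $|\Pi e_I|^2/\mu_I$ has mean $\E\operatorname{tr}\Pi\le N$.
With $\delta^2=2000\beta(4N)^m$, the event $G=\{\sum_t h_t^2\le\delta^2\}$ thus satisfies $P_0(G^c)\le1/4$.

Given $I$, the random choices of the algorithm and the past answers, the $t$-th orthonormalized answer is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(h_t,1)$ under $P_1$.
Let $\tilde P$ be the law in which its mean is $h_t$ as long as $\sum_{s\le t}h_s^2\le\delta^2$, and $0$ afterwards.
Then $\tilde P$ and $P_1$ agree on $G$, and the chain rule gives $\mathrm{KL}(\tilde P\,\|\,P_0)\le\delta^2/2$.
By Pinsker's inequality,
\[
 P_1(S)\le\tilde P(S\cup G^c)\le P_0(S)+\tfrac14+\tfrac\delta2 .
\]
Together with \eqref{eq:test}, this gives $\delta\ge2/3$, that is, $(4N)^m\ge1/(4500\beta)$.
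The claim follows because $8\cdot4500^{1/m}<600$.
\end{proof}

The queries enter this proof only through the rank of $\Pi$, which is why their conditioning plays no role.

\subsection{Direct Estimation on a Small Ball}\label{sec:small}
Below, $Z$ is a standard complex Gaussian vector in $\CC^d$, so that $\E|Z_1|^2=1$.
For a form $\varphi$, we write $\norm\varphi_+=(1+\norm\varphi^2)^{1/2}$.
An evaluation of a form always means an evaluation to a tolerance of our choice.

\begin{lemma}[Estimation of a Form]\label{lem:mc}
Let $\varphi$ be a symmetric $j$-linear form on $\CC^d$, let $V$ be a finite set of real unit vectors, and let $\delta,\zeta\in(0,1)$.
From $O(4^j\delta^{-2}\log(2|V|/\zeta))$ evaluations of $z\mapsto\varphi(z^j)$, one can estimate all $\varphi(v^j)$, $v\in V$, within $\delta\norm\varphi_+$, with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}(i) and (ii), the variable $Y_v=\varphi(Z^j)\overline{(v\cdot Z)^j}/j!$ has mean $\varphi(v^j)$ and satisfies $\E|Y_v|^2\le4^j\norm\varphi^2$.
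Use the same samples of $Z$ for every $v$.
Average over groups of $O(4^j\delta^{-2})$ samples, and take medians of the real and imaginary parts over $O(\log(2|V|/\zeta))$ groups.
Chebyshev's inequality, Hoeffding's inequality and a union bound give an error of at most $\delta\norm\varphi/2$.
Computing each $Y_v$ within $\delta/4$ adds at most $\delta/2$.
\end{proof}

\begin{proposition}[Estimation on a Small Ball]\label{prop:small}
Let $\norm f\le1$, $c\in\operatorname{int}\Omega$ and $r\ge1$, and let $X$ be a finite subset of the ball $B(c,r)$.
With probability at least $1-\zeta$, all $f(x)$, $x\in X$, can be estimated within $\eta$ from $O_\eta(e^{4r^2}\log(2|X|/\zeta))$ evaluations.
\end{proposition}

\begin{proof}
Let $K=\lceil4r^2/\eta^2\rceil$.
By Markov's inequality, the terms $k>K$ in \eqref{eq:poisson} contribute at most $\eta/2$ when $s\le r^2$.
For $k\le K$, put
\[
 W_k=\max_{s\le r^2}\sqrt{\pi_s(k)},\qquad \delta_k=\frac{\eta}{4(K+1)W_k}.
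\]
If $\delta_k\ge1$, omit the term.
Otherwise, estimate $\psi_k$ in the directions of $X-c$ by Lemma~\ref{lem:mc}, with accuracy $\delta_k$ and failure probability $\zeta/(K+1)$.
Each term then has error at most $\eta/(2(K+1))$.
Since $4^k\pi_s(k)\le e^{3s}$, we have $4^k\delta_k^{-2}\le16(K+1)^2\eta^{-2}e^{3r^2}$.
The remaining factors, including the one from Lemma~\ref{lem:access}, are polynomial in $K$ and hence $O_\eta(e^{r^2})$.
\end{proof}

\subsection{Estimation on a Large Ball by Mutation and Selection}\label{sec:large}
Let $j=\lceil\sqrt\Lambda\,\rceil$, and fix a degree $k$ with $j\le k\le2\Lambda$.
Write $k=j_1+\dots+j_m$ with $j\le j_i<2j$, so that $m\le2\sqrt\Lambda$.
For $z=(z_1,\dots,z_m)\in(\CC^d)^m$, define
\[
 T(z)=\frac{\psi_k(z_1^{j_1},\dots,z_m^{j_m})}{\sqrt{j_1!\cdots j_m!}},
 \qquad t(z)=1+|\tilde T(z)|^2 .
\]
Here $\tilde T$ is the deterministic approximation of $T$ within $1/2$ given by Lemma~\ref{lem:access}.
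The score $t$ is within a factor $2$ of $1+|T|^2$.
Let $\Gamma$ be the standard Gaussian measure on $(\CC^d)^m$, and let $\E_i$ denote Gaussian integration over block $i$ alone.
Lemma~\ref{lem:gauss}(i) gives $\int|T|^2d\Gamma=\norm{\psi_k}^2\le1$, so $\int t\,d\Gamma\le4$.

Put $\varrho_i=t/\E_it$.
When the other blocks are fixed, $\varrho_i$ is within a factor $4$ of a convex combination of $1$ and $|\varphi(z_i^{j_i})|^2/j_i!$, for some form $\varphi$ of norm $1$.
Lemma~\ref{lem:gauss}(iii) therefore gives
\begin{equation}\label{eq:p}
 \E_i\min(1,\varrho_i)\ge p_i:=\tfrac14\exp\bigl(-(j_i!)^{1/j_i}\bigr).
\end{equation}
By Stirling's formula, $p:=\prod_ip_i\ge\exp(-k/e-O(\sqrt\Lambda\log\Lambda))$.
Set $q=j+2$ and $b=16q^{4j}$.
Lemma~\ref{lem:gauss}(ii) gives $\E_i\varrho_i^q\le(4q^{2j})^q=b^{q/2}$, and hence
\begin{equation}\label{eq:tail}
 \E_i\bigl[\varrho_i\mathbf 1\{\varrho_i>b\}\bigr]\le b^{1-q/2}=b^{-j/2}\le e^{-2\Lambda}.
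\end{equation}

\begin{algorithm}[ht]
\caption{One Trial of Mutation and Selection}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Draw $y\sim\Gamma$.
\FOR{each of $\lceil t(y)\rceil$ independent sweeps}
 \STATE $z\leftarrow y$
 \FOR{$i=1,\dots,m$}
  \STATE Form $b$ copies of $z$, each with block $i$ replaced by a fresh Gaussian vector.
  \STATE Replace $z$ by one copy, chosen with probability proportional to its score $t$.
 \ENDFOR
 \STATE Output $z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A trial of Algorithm~\ref{alg:trial} makes at most $5$ sweeps in expectation.
Each sweep uses $mb(k+1)^{2m}\le\cE$ evaluations of $f$.

\begin{lemma}[Success Probability of a Trial]\label{lem:trial}
For every measurable $A\subset(\CC^d)^m$, a trial outputs a point of $A$ with probability at least
\[
 \frac{2^{-m}p}{3}\Bigl(\int_At\,d\Gamma-\frac{4me^{-2\Lambda}}p\Bigr).
\]
\end{lemma}

\begin{proof}
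A sweep from $y$ to $z$ passes through $x^i=(z_1,\dots,z_i,y_{i+1},\dots,y_m)$ for $0\le i\le m$.
We compare it with a process that runs backwards from $z$.
Define
\[
 \ell_i=\frac{\min(1,\varrho_i)}{\E_i\min(1,\varrho_i)}\le\frac{\min(1,\varrho_i)}{p_i},
 \qquad \nu(y,z)=t(z)\prod_{i=1}^m\ell_i(x^{i-1}),
\]
and regard $\nu$ as a density with respect to $\Gamma\otimes\Gamma$.
Integrating out $y_1,\dots,y_i$ in this order removes the factors $\ell_1,\dots,\ell_i$.
In particular, the marginal density of $z$ is $t(z)$.
To obtain the marginal of $x^i$, we next integrate out $z_m,\dots,z_{i+1}$ in this order, using $(\E_lt)\,\ell_l\le t/p_l$ at the step for $z_l$.
This shows that the marginal density of $x^i$ is at most $t(x^i)/p$.
By \eqref{eq:tail}, the set $\{\varrho_i(x^i)>b\}$ therefore has $\nu$-measure at most $4e^{-2\Lambda}/p$.

Let $A'$ be the set of $(y,z)$ with $z\in A$ and $\varrho_i(x^i)\le b$ for all $i$, and put $g(y)=\int\nu\,\mathbf 1_{A'}\,d\Gamma(z)$.
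The preceding bounds and $\ell_i\le1/p_i$ give
\begin{equation}\label{eq:g}
 \int g\,d\Gamma\ge\int_At\,d\Gamma-\frac{4me^{-2\Lambda}}p,\qquad g\le\frac4p.
\end{equation}

We now turn to the forward process.
By Jensen's inequality, the block selected at step $i$ has density at least $b\varrho_i/(\varrho_i+b-1)$ with respect to the Gaussian measure, where $\varrho_i=\varrho_i(x^i)$.
On $A'$, this is at least $\varrho_i(x^i)/2$.
Since $\E_it$ takes the same value at $x^{i-1}$ and at $x^i$, telescoping gives
\[
 \nu(y,z)\le\frac{t(z)}p\prod_i\varrho_i(x^{i-1})=\frac{t(y)}p\prod_i\varrho_i(x^i).
\]
Hence a sweep from $y$ ends in $A$ with probability at least $2^{-m}p\,g(y)/t(y)$.
At least one of the $\lceil t(y)\rceil$ sweeps does so with probability at least
\[
 1-\exp\bigl(-2^{-m}p\,g(y)\bigr)\ge2^{-m}p\,g(y)/3,
\]
because $2^{-m}p\,g(y)\le2$ by \eqref{eq:g}.
Integration over $y$ completes the proof.
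\end{proof}

\begin{theorem}[Estimation on a Large Ball]\label{thm:large}
Let $\norm f\le1$, $c\in\operatorname{int}\Omega$ and $\Lambda\ge2$.
Let $X$ be a finite subset of $B(c,\sqrt\Lambda)\cap\operatorname{int}\Omega$.
With probability at least $1-\zeta$, all $f(x)$, $x\in X$, can be estimated within $\eta$ from at most
$e^{\Lambda/e}\,\cE\log(2|X|)\log(2/\zeta)$ evaluations.
\end{theorem}

\begin{proof}
It suffices to succeed with probability $2/3$, since pointwise medians of $O(\log(2/\zeta))$ runs then give the claim.
By Proposition~\ref{prop:small}, we may assume that $\Lambda$ is large in terms of $\eta$.
Translate so that $c=0$.

Call $x\in X$ \emph{heavy} if $|f(x)|\ge\eta$.
Choose a maximal set of heavy points whose pairwise kernel values are at most $\eta^2/2$, and call its members \emph{representatives}.
By Lemma~\ref{lem:bessel}, there are at most $2/\eta^2$ of them.
Every heavy point is within $O_\eta(1)$ of a representative.
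We construct a list of candidate centers that comes close to each representative.

\emph{Choice of a degree.}
The origin is always a candidate, so consider a representative $x=\sqrt s\,v$ with $s\ge2j$.
Let $K=\lceil\Lambda+3\sqrt\Lambda/\eta\rceil$.
By Chebyshev's inequality, $\pi_s$ has mass at most $\eta^2/4$ outside $[j,K]$.
By \eqref{eq:poisson}, some $k\in[j,K]$ therefore satisfies
\[
 |\psi_k(v^k)|\ge\kappa:=\eta/(2\sqrt K).
\]

\emph{The target set.}
For this $k$ and $z\in(\CC^d)^m$, define the $j_m$-linear form
\[
 \varphi_z=\frac{\psi_k(z_1^{j_1},\dots,z_{m-1}^{j_{m-1}},\,\cdot\,)}{\sqrt{j_1!\cdots j_{m-1}!}},
\]
and let $A=\{z:|\varphi_z(v^{j_m})|\ge\frac\kappa2\norm{\varphi_z}_+\}$.
Lemma~\ref{lem:gauss}(i) gives
\[
 \int\norm{\varphi_z}_+^2\,d\Gamma\le2,\qquad
 \int|\varphi_z(v^{j_m})|^2\,d\Gamma=\norm{\psi_k(\,\cdot\,,v^{j_m})}^2\ge\kappa^2.
\]
The complement of $A$ contributes at most $\kappa^2/2$ to the second integral, so $\int_A\norm{\varphi_z}_+^2\,d\Gamma\ge\kappa^2/2$.
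The set $A$ does not depend on $z_m$, and $\E_mt\ge\norm{\varphi_z}_+^2/2$.
Hence $\int_At\,d\Gamma\ge\kappa^2/4$.
For large $\Lambda$ we have $4me^{-2\Lambda}/p\le\kappa^2/8$.
By Lemma~\ref{lem:trial}, a trial then hits $A$ with probability at least $e^{-\Lambda/e}/\cE$.

\emph{Extraction of directions.}
Every output $z$ of every trial is processed as follows.
Let $V$ be the set of directions of the nonzero points of $X$.
Apply Lemma~\ref{lem:mc} to $\varphi_z$ and $V$, with accuracy $\kappa/8$ and failure probability $1/2$.
Put $\theta=\kappa^2/32$.
Select up to $\lfloor1/\theta\rfloor+1$ directions greedily.
At each step, take the $w\in V$ with the largest estimated modulus among those satisfying $|w\cdot w'|^{j_m}\le\theta$ for all earlier selections $w'$.
For each selected $w$, add the points $nw$ with integer $|n|\le\sqrt\Lambda$ to the candidates.

Suppose that $z\in A$ and that the estimates are accurate.
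Then some selected $w$ satisfies $|w\cdot v|^{j_m}>\theta$.
Otherwise $v$ would remain eligible throughout, and more than $1/\theta$ directions would be selected.
Each would satisfy $|\varphi_z(w^{j_m})|\ge\frac\kappa4\norm{\varphi_z}_+$, contradicting Lemma~\ref{lem:bessel} for the tensors $w^{\otimes j_m}$.
For this $w$ and a suitable sign,
\[
 |x\mp\sqrt s\,w|^2=2s(1-|w\cdot v|)\le2\Lambda\log(1/\theta)/j=O_\eta(\sqrt\Lambda\log\Lambda).
\]

\emph{Assembly.}
Run $e^{\Lambda/e}\cE$ trials for each $k\in[j,K]$, enough to miss each representative with probability at most $\eta^2/18$.
With probability at least $8/9$, every heavy point is then within a known distance $r$ of a candidate, where $r^2=O_\eta(\sqrt\Lambda\log\Lambda)$.
Abort if the number of sweeps would exceed $45$ times the number of trials, which has probability at most $1/9$.
Otherwise there are at most $e^{\Lambda/e}\cE$ candidates, and finding them takes $e^{\Lambda/e}\cE\log(2|X|)$ evaluations.

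For each candidate whose $r$-ball meets $X$, choose a point of $X$ in that ball.
Apply Proposition~\ref{prop:small} with that point as center and radius $2r$.
At a cost of $\cE\log(2|X|)$ evaluations each, all these applications succeed with probability at least $8/9$.
The points of $X$ that they do not cover are not heavy, and we estimate $f$ by $0$ there.
\end{proof}

\subsection{Complexity on a General Convex Region}\label{sec:general}
Estimation yields minimization.
Suppose that every point of $\Omega$ is within $\eta/3$ of a finite set $X\subset\Omega$, and that $f$ is known within $\eta/3$ on $X$.
Since $f$ is $1$-Lipschitz, the point with the smallest estimate is $\eta$-optimal.
We use this without further comment.

\begin{theorem}[Capacity Determines the Complexity]\label{thm:general}
For every dimension $d$, every convex body $\Omega\subset\R^d$, every $\gamma>0$ and every $0<\eta\le1/10$,
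\[
 \frac{D^{1/2}}{600}-1\le Q\le O_\eta\bigl(d\,D^{5/2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\mu$ attain the minimum in \eqref{eq:D}, which exists by compactness.
For $y\sim\mu$, the function $u_y(x)=e^{-|x-y|^2/4}$ has norm $1$ in $\cH_{1/4}$ and satisfies $u_y(y)=1$.
Moreover,
\[
 u_y(x)u_{y'}(x)=e^{-|y-y'|^2/8}\,e^{-|x-(y+y')/2|^2/2}.
\]
Hence $\E\norm{u_yu_{y'}}^2=1/D$, and Proposition~\ref{prop:lower} with $m=2$ gives the lower bound.

For the upper bound, let $X$ be a maximal $\eta/3$-separated subset of $\operatorname{int}\Omega$.
Put $r^2=4\log(2D)\ge2$, and let $c_1,\dots,c_M$ be a maximal $r$-separated subset of $X$.
The uniform measure on these points shows that
\[
 \frac1D\le\frac1M+e^{-r^2/4}=\frac1M+\frac1{2D},
\]
so $M\le2D$.
The balls $B(c_i,r)$ cover $X$, and by comparing volumes, each contains at most $(1+6r/\eta)^d$ of its points.
Apply Theorem~\ref{thm:large} to each ball, with $\Lambda=r^2$ and $\zeta=1/(3M)$.
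The total number of evaluations is at most
\[
 d\,(2D)^{1+4/e}\exp\bigl(O_\eta(r\log r)\bigr).
\]
This is $O_\eta(dD^{5/2})$ because $1+4/e<5/2$.
\end{proof}

\begin{corollary}[Closed Form for Boxes]\label{cor:box}
Let $\Omega$ be a box with side lengths $L_1,\dots,L_d$, and let the kernel be $\exp(-\sum_i\gamma_i(x_i-y_i)^2)$.
Put $S=\sum_i\log(1+\gamma_iL_i^2)$.
There are absolute constants $c_1,c_2>0$ such that
\[
 e^{c_1S}/600-1\le Q\le O_\eta(d\,e^{c_2S}).
\]
In particular, for fixed $\eta$, a family of such problems has complexity polynomial in $d$ if and only if $S=O(\log 2d)$.
\end{corollary}

\begin{proof}
Rescale each coordinate so that $\gamma_i=1/2$.
We first show that $D$ is the product of the capacities $D_i$ of the sides.
Let $\mu_i$ be optimal for the $i$-th side.
Its optimality condition states that $\int e^{-(x-y)^2/4}d\mu_i(y)\ge1/D_i$ at every point $x$ of that side.
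Let $J(\cdot,\cdot)$ be the positive semidefinite bilinear form on measures that appears in \eqref{eq:D}, and put $\mu=\bigotimes_i\mu_i$.
Every probability measure $\nu$ on the box satisfies $J(\nu,\mu)\ge\prod_iD_i^{-1}=J(\mu,\mu)$.
The Cauchy--Schwarz inequality then gives $J(\nu,\nu)\ge J(\mu,\mu)$, as required.

For an interval of length $L$,
\[
 \max\Bigl\{\frac2{1+e^{-L^2/4}},\ \frac L{2\sqrt\pi}\Bigr\}\le D\le\min\bigl\{e^{L^2/4},\ e^{1/4}\lceil L\rceil\bigr\}.
\]
The lower bounds come from the uniform measures on the two endpoints and on the interval.
The upper bounds come from the minimum of the kernel and from a partition into $\lceil L\rceil$ pieces of length at most $1$.
Thus $\log D$ is within absolute constant factors of $\log(1+L^2/2)$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Growth Rates for Euclidean and $\ell_1$ Balls}\label{sec:exponents}
\begin{theorem}[Euclidean Ball]\label{thm:ball}
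Let $\Omega=\{x:|x|\le R\}$ and $\Lambda=2\gamma R^2\ge2$. Then
\[
 3^{\Lambda/3}\,e^{-O(\sqrt\Lambda+\Lambda^2/d)}-1\le Q\le d\,e^{\Lambda/e}\,\cE .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:large} for a net with at most $(1+6R/\eta)^d$ points.

For the lower bound we use $m=3$.
Put $\lambda=\Lambda/3$ and $\mathcal J=\{n\ge0:|n-\lambda|\le3\sqrt\lambda\}$.
For a unit vector $v$, define
\[
 u_v(x)=e^{-|x|^2/6}U(v\cdot x),\qquad
 U(s)=e^{-\lambda/2}\sum_{n\in\mathcal J}\frac{(Rs/3)^n}{n!}.
\]
This is the orthogonal projection in $\cH_{1/6}$ of the kernel function centered at $Rv$ onto the degrees in $\mathcal J$, so its norm is at most $1$.
By Chebyshev's inequality, $u_v(Rv)=\sum_{n\in\mathcal J}\pi_\lambda(n)\ge8/9$, and $(8/9)^3>2/3$.

For orthonormal $v_1,v_2,v_3$, formula \eqref{eq:expansion} gives
\begin{equation}\label{eq:beta}
 \norm{u_{v_1}u_{v_2}u_{v_3}}^2=\Bigl(\sum_{n\in\mathcal J}\pi_\lambda(n)3^{-n}\Bigr)^3\le\beta_0:=3^{-\Lambda+9\sqrt\lambda}.
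\end{equation}
For general unit vectors, the polynomial $U(s_1)U(s_2)U(s_3)$ is composed with the matrix $M$ whose rows are $v_1,v_2,v_3$.
Its degree is at most $k=\Lambda+9\sqrt\lambda$, so composition multiplies the squared Frobenius norms of its forms by at most
\[
 \norm M_{\mathrm{op}}^{2k}\le\bigl(1+2\max_{i<l}|v_i\cdot v_l|\bigr)^k .
\]
For independent uniform unit vectors, $\E e^{s\,v_1\cdot v_2}\le e^{s^2/(2d)}$.
The last factor therefore has mean at most $6e^{2k^2/d}$.
Proposition~\ref{prop:lower} with $\beta=6e^{2k^2/d}\beta_0$ gives the claim.
\end{proof}

The numbers $3^{1/3}$ and $e^{1/e}$ are the maxima of $m^{1/m}$ over the positive integers and over the positive reals, respectively.
One might suspect that the first is only an artifact of the proof.
We now show that it is the true rate for the $\ell_1$ ball, where sparse queries attain it.

\begin{lemma}[Search for Large Diagonal Entries]\label{lem:axes}
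Let $\varphi$ be a symmetric $n$-linear form on $\CC^d$ with $n\ge1$, and let $a>0$.
There is a procedure that makes
\[
 O\bigl(3^{n/3}n^2\log^2(2d)\,(1+\norm\varphi^2/a^2)\bigr)
\]
evaluations of $z\mapsto\varphi(z^n)$ in expectation and lists at most one index per evaluation.
Each index $i$ with $|\varphi(e_i^n)|\ge a$ is listed with probability at least $1/2$.
\end{lemma}

\begin{proof}
Give each coordinate an independent uniform binary string.
A \emph{bucket} of depth $h$ consists of the coordinates with a given prefix of length $h$.
Put $L=\lceil\log_2(4d)\rceil+1$ and $J=\lceil2(n+1)\log(4L)\rceil$.
To test a bucket, evaluate $\varphi(z^n)$ within $a/5$ at $J$ independent points $z$.
The coordinates of $z$ are independent and uniform on the unit circle inside the bucket, and zero outside it.
The bucket passes if some computed modulus is at least $a/2$.
Test all buckets of depth $h_0=\lceil\log_23^{n/3}\rceil$, then the children of those that pass, and so on for $L$ levels.
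List the passing singletons of the last level.

Write $\varphi(z^n)=\sum_\alpha c_\alpha z^\alpha$, so that $\norm\varphi^2=\sum_\alpha|c_\alpha|^2\alpha!/n!$.
If $\alpha$ has $l$ nonzero entries, then $n!/\alpha!\le l^n\le3^{ln/3}$, because $l\le3^{l/3}$ for every positive integer $l$.
For a fixed prefix of length $h\ge h_0$, it follows that
\[
 \E|\varphi(z^n)|^2\le\norm\varphi^2\max_{l\ge1}\bigl(2^{-h}3^{n/3}\bigr)^l=2^{-h}3^{n/3}\norm\varphi^2 .
\]
By Markov's inequality, $O(J3^{n/3}\norm\varphi^2/a^2)$ buckets pass at each level in expectation.
This gives the stated cost.

Now let $|\varphi(e_i^n)|\ge a$, and fix all coordinates of $z$ other than $z_i$.
As a polynomial in $z_i$, the function $\varphi(z^n)$ has leading coefficient $\varphi(e_i^n)$.
Its mean square on the circle is thus at least $a^2$, and its squared maximum there is at most $n+1$ times the mean square.
Its modulus is therefore at least $a/\sqrt2$ with probability at least $1/(2n+2)$.
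Consequently, all $L$ buckets containing $i$ pass with probability at least $3/4$.
The last of them is a singleton with probability at least $3/4$.
\end{proof}

\begin{theorem}[Exact Rate for the $\ell_1$ Ball]\label{thm:l1}
Let $\Omega=\{x:\norm x_1\le R\}$, $\Lambda=2\gamma R^2\ge2$ and $d\ge3^\Lambda$. Then
\[
 3^{\Lambda/3}\,e^{-O(\sqrt\Lambda)}-1\le Q\le3^{\Lambda/3}\,\cE\,\log^4(2d).
\]
In particular, if $\Lambda\to\infty$ and $\log\log d=o(\Lambda)$, then $Q=9^{(1+o(1))\gamma R^2/3}$.
\end{theorem}

\begin{proof}
For the lower bound, use the functions $u_v$ above with $v$ uniform on $\{e_1,\dots,e_d\}$.
Three samples are distinct except with probability at most $3/d$.
By \eqref{eq:beta} and \eqref{eq:product}, Proposition~\ref{prop:lower} applies with $\beta=\beta_0+3/d\le4\beta_0$.

For the upper bound, every point of $\Omega$ is within $R/\sqrt L$ of an average of $L$ vertices, by Maurey's sampling argument~\cite{Pisier}.
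After a slight contraction, these averages form a sufficiently fine net $X\subset\operatorname{int}\Omega$ with $\log(2|X|)=O_\eta(\Lambda\log2d)$.
It suffices to estimate $f$ on $X$ within an arbitrary fixed accuracy, which we again call $\eta$.
By Proposition~\ref{prop:small}, we may assume that $\Lambda$ is large.
Since $0.995/e<(\log3)/3$, Theorem~\ref{thm:large} handles the points with $|x|^2\le0.995\Lambda$.
The other points lie in the shells
\[
 (1-\tau)\Lambda-1<|x|^2\le(1-\tau)\Lambda,\qquad \tau=0,\tfrac1\Lambda,\tfrac2\Lambda,\dots,\quad\tau\le0.005,
\]
which we treat one at a time.

Let $x$ lie in the shell $\tau$, with $|f(x)|\ge\eta$.
Write $x=x_ie_i+y$, where $x_i$ is a coordinate of largest modulus.
Since $|x|^2\le R|x_i|$, we have $|y|\le R-|x_i|\le\tau R+1/R$.
Write $y=|y|w$ with a unit vector $w\perp e_i$.
Expanding \eqref{eq:expansion} about the origin gives
\[
 f(x)=\sum_{n,l\ge0}\pm\sqrt{\pi_{x_i^2}(n)\,\pi_{|y|^2}(l)}\;g_{nl},
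 \qquad g_{nl}=\binom{n+l}l^{1/2}\psi_{n+l}(e_i^n,w^l),
\]
where $\sum g_{nl}^2\le1$.
By Chebyshev's inequality, the Poisson weight outside a range
\[
 1\le n\le(1-\tau)\Lambda+O_\eta(\sqrt\Lambda),\qquad
 0\le l\le l_1:=\tau^2\Lambda+O_\eta(\sqrt\Lambda)
\]
is at most $\eta^2/4$.
The sum of $g_{nl}^2$ over this range is therefore at least $\eta^2/4$, and some pair in it has $g_{nl}^2\ge\Lambda^{-3}$.
Throughout the range, $\binom{n+l}l\le B:=(2e\Lambda/l_1)^{l_1}$.

For this pair, let $\varphi=\psi_{n+l}(\,\cdot\,,Z^l)/\sqrt{l!}$ and $Y=|\varphi(e_i^n)|^2$.
Lemma~\ref{lem:gauss} gives
\[
 \E\norm\varphi^2\le1,\qquad \E Y\ge(\Lambda^3B)^{-1},\qquad \E Y^2\le4^l(\E Y)^2.
\]
By the Paley--Zygmund inequality, $Y\ge a^2:=(2\Lambda^3B)^{-1}$ with probability at least $4^{-l-1}$.
For each pair $(n,l)$ in the range, run Lemma~\ref{lem:axes} for $O(4^{l_1}\log(2d\Lambda))$ independent choices of $Z$.
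By a union bound over the indices, every $i$ that arises in this way is listed, except with probability $1/(20\Lambda)$.
By Markov's inequality, with the same exceptional probability, the search uses at most
\[
 \cE\,\log^3(2d)\;3^{(1-\tau)\Lambda/3}\,4^{l_1}B
\]
evaluations, and we abort it otherwise.

For each listed $i$ and each integer $s$ with $|s|<R$, apply Proposition~\ref{prop:small} to $X\cap B(se_i,\tau R+2)$.
At a cost of $\cE\,e^{4\tau^2\Lambda}\log(2d)$ each, all these applications succeed except with probability $1/(20\Lambda)$.
The balls cover all points of the shell with $|f(x)|\ge\eta$, and we estimate $f$ by $0$ at the uncovered points.

The function $l\mapsto l\log(8e\Lambda/l)$ is subadditive, so $4^{l_1}B\le\cE\exp(\tau^2\Lambda\log(8e/\tau^2))$.
The total cost for the shell is therefore at most
\[
 \cE\,\log^4(2d)\;3^{\Lambda/3}
 \exp\Bigl(\tau\Lambda\Bigl[\tau\log\frac{8e}{\tau^2}+4\tau-\frac{\log3}3\Bigr]\Bigr).
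\]
For $\tau\le0.005$, the bracket is less than $0.09-0.36<0$.
There are at most $\Lambda$ shells, so their total failure probability is at most $3/20$.
Summing their costs completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the worst-case number of evaluations needed to minimize an RBF-SVR predictor globally is determined, up to a fixed power and a factor $d$, by the capacity of the feasible region.
This scalar depends only on $\gamma$ and $\Omega$.
The training data and the other hyperparameters enter the upper bound only through the norm of the model, which sets the unit of accuracy.
The lower bound applies to every method that sees only function values, so it quantifies the cost of ignoring the algebraic structure emphasized in~\cite{KOT}.

The results count exact evaluations at fixed accuracy.
They do not bound the arithmetic between evaluations, and the finite differences in Lemma~\ref{lem:access} are sensitive to observation noise.
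The lower bounds place no limit on the number of support vectors.
We determined the growth rate exactly for the $\ell_1$ ball, but for the Euclidean ball its position between $3^{\Lambda/3}$ and $e^{\Lambda/e}$ remains open.

\appendix
\section*{Appendix}
\section{Inequalities for symmetric forms}

\begin{lemma}[Gaussian moments]\label{lem:gauss}
Let $Z$ be a standard complex Gaussian vector in $\CC^d$, and let $\varphi,\varphi_1,\dots,\varphi_q$ be symmetric $j$-linear forms.
\begin{enumerate}
\item[(i)] $\E\,\varphi_1(Z^j)\overline{\varphi_2(Z^j)}=j!\,\langle\varphi_1,\varphi_2\rangle$.
Consequently, $\E\norm{\psi(Z^j,\,\cdot\,)}^2=j!\,\norm\psi^2$ for every symmetric form $\psi$ of order at least $j$.
\item[(ii)] $\E\prod_{l=1}^q|\varphi_l(Z^j)|^2\le q^{qj}(j!)^q\prod_{l=1}^q\norm{\varphi_l}^2$.
\item[(iii)] If $j\ge1$ and $\norm\varphi=1$, then $\E\min\{1,|\varphi(Z^j)|^2/j!\}\ge\exp(-(j!)^{1/j})$.
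\end{enumerate}
\end{lemma}

\begin{proof}
The monomials $Z^\alpha$ are orthogonal with $\E|Z^\alpha|^2=\alpha!$, which gives the first identity in (i).
The second follows by applying it to each entry of $\psi(Z^j,\,\cdot\,)$.

The product $\prod_l\varphi_l(z^j)$ is represented by the symmetrization of $\varphi_1\otimes\dots\otimes\varphi_q$, and symmetrization does not increase the norm.
Thus (ii) follows from (i) and $(qj)!\le q^{qj}(j!)^q$.

For (iii), let $U$ be uniform on the unit sphere of $\CC^d$.
The generalized Wehrl inequality~\cite[Thm.~2.1]{LS}, applied to a pure state, says that
\[
 \E\,\Phi\bigl(|\varphi(U^j)|^2\bigr)\ge\E\,\Phi\bigl(|U_1|^{2j}\bigr)
\]
for every concave $\Phi:[0,1]\to\R$ and every symmetric $j$-linear form $\varphi$ of norm $1$.
Condition on $|Z|$ and take $\Phi(s)=\min\{1,|Z|^{2j}s/j!\}$.
The expectation in (iii) is then at least
\[
 \E\min\{1,|Z_1|^{2j}/j!\}\ge\Pr\bigl(|Z_1|^2\ge(j!)^{1/j}\bigr)=\exp\bigl(-(j!)^{1/j}\bigr).\qedhere
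\]
\end{proof}

\begin{lemma}[Nearly orthogonal vectors]\label{lem:bessel}
Let $\theta>0$, and let $g_1,\dots,g_L$ be unit vectors in a Hilbert space with $|\langle g_i,g_l\rangle|\le\theta$ for $i\ne l$.
If $h\ne0$ satisfies $|\langle h,g_i\rangle|^2\ge2\theta\norm h^2$ for all $i$, then $L\le1/\theta$.
\end{lemma}

\begin{proof}
The Gram matrix has operator norm at most $1+\theta L$.
Hence $2\theta L\norm h^2\le\sum_i|\langle h,g_i\rangle|^2\le(1+\theta L)\norm h^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.
\bibitem{Bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14:187--214, 1961.
\bibitem{Bull} A.~D. Bull. Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.}, 12:2879--2904, 2011.
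\bibitem{DDJ} P.~Del Moral, A.~Doucet, and A.~Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. B}, 68:411--436, 2006.
\bibitem{FHW} G.~E. Fasshauer, F.~J. Hickernell, and H.~Wo\'zniakowski. Rate of convergence and tractability of the radial function approximation problem. arXiv:1012.2605, 2010.
\bibitem{Gallager} R.~G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{GL} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{Proc. STOC}, pages 25--32, 1989.
\bibitem{HKNV} A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity}, 65, 2021.
\bibitem{KOT} Y.~Kakimoto, Y.~Omae, and H.~Takahashi. Analytical evaluation of DCA convergence properties for minimizing prediction functions of Gaussian RBF support vector regression. arXiv:2606.03559, 2026.
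\bibitem{Krieg} D.~Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
\bibitem{Kunsch} R.~J. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. \emph{J. Complexity}, 48, 2018. arXiv:1712.03843.
\bibitem{LS} E.~H. Lieb and J.~P. Solovej. Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states. \emph{Comm. Math. Phys.}, 348, 2016. arXiv:1506.07633.
\bibitem{MSW} R.~A. Meyer, W.~Swartworth, and D.~P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
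\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.
\bibitem{Smola} A.~J. Smola and B.~Sch\"olkopf. A tutorial on support vector regression. \emph{Stat. Comput.}, 14:199--222, 2004.
\bibitem{SHS} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.
\bibitem{Tang} W.-T. Tang, A.~Kudva, C.~Tsay, and J.~A. Paulson. An efficient spatial branch-and-bound algorithm for global optimization of Gaussian process posterior mean functions. arXiv:2605.00855, 2026.
\bibitem{Wasilkowski} G.~W. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. \emph{Comput. Math. Appl.}, 10:351--363, 1984.
\bibitem{Xu} W.~Xu, Y.~Jiang, E.~T. Maddalena, and C.~N. Jones. Lower bounds on the noiseless worst-case complexity of efficient global optimization. \emph{J. Optim. Theory Appl.}, 201, 2024.
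\end{thebibliography}

\end{document}
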